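\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\large\bf Integral tests for finite-time stabilization of linear systems\\
and fixed-time stabilization of the double integrator}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The scalar equation $\dot V=-\mu(V)$ reaches zero in finite time exactly when
$1/\mu$ is integrable at zero. In this note, we show that the same integral
decides how regular a finite-time controller can be, in every dimension and
even with one input. For a concave modulus of continuity $\mu$, a controllable
linear system has a finite-time stabilizing static state feedback with modulus
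$\mu$ on bounded sets if and only if $\int_0^1ds/\mu(s)<\infty$. For fixed-time
stability this test is not sufficient. We prove that the exact condition for
the double integrator is $\int_0^1\log^*(1/s)\,ds/\mu(s)<\infty$, where $\log^*$
is the iterated logarithm. As applications, we give necessary and sufficient
conditions for finite-time synchronization of linear nodes, and for fixed-time
synchronization of single-input second-order nodes, coupled along a directed
tree.
\end{abstract}

Key words: Finite-time stability; Fixed-time stability; Osgood condition;
Synchronization; Consensus

\section{Introduction}

A controller is often required to bring a system exactly to rest. Finite-time
stability asks that every solution arrive, and fixed-time stability asks for a
common bound on the arrival times. See Haimo (1986), Bhat and Bernstein (2000),
Moulay and Perruquetti (2006) and Polyakov (2012). A Lipschitz vector field has
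neither property. It is therefore a basic question how much regularity has to
be given up.

In one dimension the answer is known. Lu, Liu and Chen (2016) take $V$ as the
independent variable in $\dot V=-\mu(V)$ and obtain the necessary and
sufficient condition
\begin{align}\label{O}
\int_0^1\frac{ds}{\mu(s)}<\infty
\end{align}
for finite-time stability. The integral goes back to Osgood (1898). Fixed-time
stability needs a second condition at infinity, but nothing more at zero. They
apply these tests to networks in which the coupling acts on every component of
the state.

With fewer inputs than states, less is known. Every controllable system
\begin{align}\label{lin}
\dot x=Ax+Bu,\qquad x\in\R^n,
\end{align}
has a continuous finite-time stabilizing feedback (Bhat and Bernstein 2005).
For other designs see Bhat and Bernstein 1998; Polyakov et al 2015; Weng et al
2026; Shi 2026. These rest on fractional powers or homogeneity. In the other
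direction, Abdel Aal et al (2026) use Osgood's integral as a lower bound on the
arrival time in any dimension. To our knowledge, the moduli of continuity that
are possible for a given underactuated plant have not been determined, even for
the double integrator.

One might expect the answer to depend on the dimension. A linear feedback that
gives a chain of $n$ integrators the decay rate $\lambda$ has a gain of at least
$\lambda^n$. The gain available at distance $s$ from the origin is $\mu(s)/s$.
This suggests the test $\int_0^1(s^{n-1}\mu(s))^{-1/n}ds<\infty$. We show that
much less is needed.

A \emph{modulus} is a continuous, concave, nondecreasing function $\mu$ on
$[0,\infty)$ that vanishes only at $0$. Thus $\mu(s)/s$ is nonincreasing. We
write $u\in C^\mu$ if on every bounded set
\[
|u(x)-u(x')|\le C\mu(|x-x'|)
\]
for some constant $C$. The origin is \emph{finite-time stable} if it is
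Lyapunov stable and every solution vanishes from some time on. The least such
time is the \emph{settling time} of the solution. The origin is
\emph{fixed-time stable} if, in addition, all settling times have a common
bound.

\begin{theorem}\label{T1}
Let $\mu$ be a modulus. There is a feedback $u=u(x)$ in $C^\mu$ that makes the
origin of (\ref{lin}) finite-time stable if and only if $(A,B)$ is controllable
and (\ref{O}) holds. The feedback can be chosen linear outside an arbitrarily
small ball, with $u(0)=0$.
\end{theorem}

For the second result, put $k_0=1$ and $k_{q+1}=2^{k_q}$. For $t\ge1$, let
$\log^*t$ be the number of $q$ with $k_q\le t$. Then
$\log^*2^t=1+\log^*t$.

\begin{theorem}\label{T2}
Let $\mu$ be a modulus. For the scalar double integrator $\dot x=v$,
$\dot v=u(x,v)$, the following are equivalent.
\begin{enumerate}
\item Some $u\in C^\mu$ makes the origin fixed-time stable, with settling times
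that tend to zero with the initial state.
\item Some $u\in C^\mu$ makes the origin finite-time stable, with settling
times that are bounded for initial states near the origin.
\item The modulus satisfies
\begin{align}\label{L}
\int_0^1\frac{\log^*(1/s)}{\mu(s)}\,ds<\infty .
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\mu(s)=s\log^a(1/s)$ near zero. Both (\ref{O}) and (\ref{L}) hold exactly
when $a>1$, whereas the gain count above asks for $a>n$. In particular, every
controllable linear system has a finite-time stabilizer that is locally
H\"older continuous with every exponent less than one.
\end{remark}

\begin{remark}
The two tests are different. Take
\[
\mu(s)=\sum_{q\ge1}q^2k_{q+1}\min\{s,4^{-k_q}\}.
\]
We have $\mu(s)\ge q^2k_{q+1}s$ on $[4^{-k_{q+1}},4^{-k_q}]$, and
$\mu(s)\le Cq^2k_{q+1}s$ on $[2^{-k_{q+1}},4^{-k_q}]$. So (\ref{O}) converges
like $\sum q^{-2}$, and (\ref{L}) diverges like $\sum q^{-1}$. For this
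modulus the double integrator has finite-time stabilizers in $C^\mu$, but
\emph{all} of them have unbounded settling times near the origin. None admits a
continuous positive definite Lyapunov function with $\dot V\le-\gamma(V)$,
where $\gamma>0$ on $(0,\infty)$ and $\int_0^1dV/\gamma(V)<\infty$. An example
with unbounded settling times was given by Bhat and Bernstein (2000). Here
regularity alone forces this behavior.
\end{remark}

\begin{remark}
The proofs use several known ideas. As in Lu, Liu and Chen (2016), a Lyapunov
function replaces time. Its level sets are the dilated ellipsoids of Korobov
(1979) and Polyakov et al (2015), and the linear part is chosen to rotate them,
as in Polyakov et al (2022). We also use the damping feedback of Jurdjevic and
Quinn (1978), and a saturated version of the unbounded gains of Song et al
(2017). The feedback in Theorem \ref{T2} has the form used by Bhat and
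Bernstein (1998), but its damping function is far from monotone.
\end{remark}

\section{Finite-time stabilization}

The proof of Theorem \ref{T1} rests on the following idea. Near the input
direction, the state can decay at the full rate $\mu(s)/s$. Only a thin set of
solutions stays near that direction for long. We merge all other solutions,
exactly, into one member of this set.

\subsection{Preparations}

\begin{lemma}\label{slack}
Suppose that $\mu$ satisfies (\ref{O}). Then $s\log(1/s)=o(\mu(s))$ as $s\to0$.
Moreover, there is a strictly increasing modulus $\nu$ satisfying (\ref{O}) and
\[
\nu(s)=o(\mu(s))\quad(s\to0),\qquad \min\{s,\sqrt s\}\le\nu(s)\le\sqrt s .
\]
If $\mu$ satisfies (\ref{L}), then $\nu$ can be chosen to satisfy (\ref{L}).
\end{lemma}

\begin{proof}
The first claim follows from
$\int_r^{\sqrt r}ds/\mu(s)\ge r\log(1/r)/(2\mu(r))$. Let $w(s)$ be $1$ or
$\log^*(1/s)$, as the case may be. By dominated convergence, choose $a_k\ge1$
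with $\int_0^1w(s)(2^{-k}\mu(s)+a_ks)^{-1}ds\le2^{-k}$. Put
\[
\nu(s)=\min\Big\{\sqrt s,\ \inf_{k\ge1}\big(2^{-k}\mu(s)+a_ks\big)\Big\}.
\]
This function is concave, nondecreasing and unbounded, hence strictly
increasing. Bounding $1/\nu$ by the sum of the reciprocals gives
$\int_0^1w/\nu<\infty$. Finally, $\limsup_{s\to0}\nu/\mu\le2^{-k}$ for every
$k$.
\end{proof}

Fix such a $\nu$. The next lemma allows the feedback to depend on time.

\begin{lemma}\label{dead}
Consider the chain $e_1'=e_2,\dots,e_m'=w$, and let $T>0$. There is a feedback
$w(t,e)$ in $C^\nu(\R\times\R^m)$, vanishing for $e=0$ and for
$t\notin(0,T)$, such that all solutions with small $|e(0)|$ satisfy
$|e(t)|\le C|e(0)|$ and $e(T)=0$. It is locally Lipschitz on each of finitely
many intervals $[t_i,t_{i+1})$ covering $[0,T)$.
\end{lemma}

\begin{proof}
We use two kinds of steps, each of length $h=T/(2m)$. In both, the feedback
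vanishes at the ends of the step.

For the first kind, define $\rho(t)$ by
$\int_0^{\rho(t)}ds/\nu(s)=c(h^2-t^2)$, with $c$ chosen so that $\rho(0)=1$.
Then $\rho'=-2ct\,\nu(\rho)$ and $\rho(h)=0$. Put
\[
w=\rho'(t)\,\mathrm{sat}(e_m/\rho(t)),
\]
where sat is the projection onto $[-1,1]$. By concavity, the function
$\nu(\rho)\,\mathrm{sat}(e_m/\rho)$ has modulus $2\nu$ in $e_m$. Its derivative
in $\rho$ is bounded by $\nu(\rho)/\rho$, so its derivative in $t$ is bounded
by $2ch\,\nu(\rho)^2/\rho\le2ch$. Hence $w\in C^\nu$. If $|e_m(0)|\le1$, then
$e_m(t)=e_m(0)\rho(t)$. On small states this step therefore acts as a
\emph{singular linear} map $M$. This settles the case $m=1$.

For the second kind, let $m\ge2$, and let $a,a'$ be nonzero vectors. Choose a
polynomial $\xi$ such that $\bar e=(\xi,\dots,\xi^{(m-1)})$ goes from $a$ to
$a'$ on $[0,h]$ and $\xi^{(m)}$ vanishes at both ends. Adding a generic
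multiple of $t^{m+1}(h-t)^{m+1}$ removes all multiple zeros of $\xi$ in
$(0,h)$. So we may assume that $\bar e\ne0$ on $[0,h]$. The linear feedback
$w=\xi^{(m)}\ip{\bar e}{e}/|\bar e|^2$ gives an invertible linear map that
takes $a$ to $a'$.

Alternate the two kinds, each time choosing $a$ in the image of the preceding
steps and $a'\in\ker M$. Each use of $M$ lowers the dimension of the image.
After at most $m$ uses the image is $\{0\}$, and we put $w=0$ from then on.
\end{proof}

Now consider the chain $\dot x_1=x_2,\dots,\dot x_n=u$ with $n\ge2$, written as
$\dot x=Jx+bu$. By pole placement, choose $K$ so that $S=J+bK+I$ has distinct
eigenvalues in $i\mathbb Z$. Choose an inner product in which $S$ is
skew-symmetric and $|b|=1$. Then $e^{2\pi S}=I$, and $(S,b)$ is controllable.

Let $G=\mathrm{diag}(n-1,\dots,1,0)$, and let $\theta(s)\ge0$ be smooth with
$0\le\theta'\le1/(2\|G\|)$. For $x\ne0$, the derivative of
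$\log|e^se^{\theta(s)G}x|$ in $s$ lies in $[1/2,3/2]$. Therefore
\[
x=e^{-s}e^{-\theta(s)G}y,\qquad s\in\R,\quad |y|=1,
\]
defines smooth coordinates on $\R^n\setminus\{0\}$. The sets
$\{s\ge s_0\}\cup\{0\}$ are ellipsoids that shrink to the origin. We use
feedbacks of the form
\begin{align}\label{fb}
u=e^{\theta(s)-s}\big(Ky+\omega(s,y)\big),\qquad u(0)=0.
\end{align}
Write $c=\ip by$. Since $e^{\theta G}Je^{-\theta G}=e^\theta J$ and $Gb=0$,
\begin{align}\label{polar}
\dot y=\dot s\,(y+\theta'Gy)+e^\theta(Sy-y+\omega b),\qquad
\dot s=e^\theta\frac{1-\omega c}{1+\theta'\ip y{Gy}} .
\end{align}
We will always have $\omega c\le1/2$. Then $\dot s\ge e^\theta/3$, so the
origin is Lyapunov stable and attracts all solutions.

We can now take $s$ as the independent variable. A static feedback in $\R^n$
becomes a time-varying feedback on the sphere. Where $\theta'=0$,
\begin{align}\label{sph}
\frac{dy}{ds}=Sy+a\,g(y),\qquad g(y)=b-cy+cSy,\qquad
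a=\frac{\omega}{1-\omega c}.
\end{align}
Any $a$ with $|a|\le1/3$ is obtained from $\omega=a/(1+ac)$, and then
$|\omega|\le1/2$.

\begin{lemma}\label{merge}
There are $P>0$ and a neighborhood $U$ of $b$ in the sphere with the following
property. For each $q\in U$ there is a feedback $a(s,y)$ such that every
solution of (\ref{sph}) with $c(0)\ge-0.9$ has $y(P)=q$. This feedback vanishes
for $s\notin(0,P)$, satisfies $|a|\le1/3$, and belongs to $C^\nu$ with a
constant independent of $q$.
\end{lemma}

\begin{proof}
For a unit vector $y_0$ and any vector $\zeta$, skew-symmetry gives
\[
\ip{e^{sS}\zeta}{g(e^{sS}y_0)}
=\big\langle e^{sS}\big(\zeta-\ip\zeta{y_0-Sy_0}y_0\big),\,b\big\rangle .
\]
By controllability,
\begin{align}\label{rank}
\ip{e^{sS}\zeta}{g(e^{sS}y_0)}=0\text{ on an interval}
\quad\Longrightarrow\quad \zeta\in\R y_0 .
\end{align}
Put $p(s)=e^{sS}b$ and $\chi(s)=\sin^2(s/2)$. We join three pieces, each
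lasting a whole number of periods $2\pi$.

\emph{Step 1: approach $b$.} Take $a=\epsilon\chi\ip p{g(y)}$ with a small
$\epsilon>0$. Then
\[
\frac d{ds}\ip py=\epsilon\chi\ip p{g(y)}^2\ge0 .
\]
If $\ip py$ does not increase during a period, then $a=0$ along the solution,
and (\ref{rank}) gives $y(0)=\pm b$. By compactness, finitely many periods take
the cap $\{c\ge-0.9\}$ into any prescribed neighborhood of $b$.

\emph{Step 2: send a neighborhood of $b$ exactly to $b$.} Equation (\ref{sph})
does not contain $\theta$, so we may work with $\theta=0$ and $x=e^{-s}y$. The
curve $\bar x(s)=e^{-s}p(s)$ solves $\dot x=(J+bK)x$. It is analytic, nonzero
and tends to zero. Hence $\bar x_2(s_0)\ne0$ for some $s_0\in(0,2\pi)$.

Near $\bar x(s_0)$, choose the sign in $\sigma=\pm(x_1-\bar x_1(s_0))$ so that
$\dot\sigma=|x_2|$. Put $\eta_1=x_2$ and $\eta_{k+1}=d\eta_k/d\sigma$. By
induction, $\eta_k$ equals $x_{k+1}/|x_2|^{k-1}$ plus a smooth function of
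$x_2,\dots,x_k$, where $x_{n+1}$ stands for $u$. Let $\bar\eta(\sigma)$ be the
value of $\eta=(\eta_1,\dots,\eta_{n-1})$ along $\bar x$, and let
$e=\eta-\bar\eta(\sigma)$. Then $(\sigma,e)$ are local coordinates. With time
$\sigma$, the variable $e$ obeys a chain of $n-1$ integrators. Its input $w$ is
related to $u$ by
\[
u=\alpha(x)+\beta(x)w,
\]
where $\alpha,\beta$ are smooth, $\beta\ne0$, and $\alpha(x)=Kx$ on $\{e=0\}$.

Take a small $T>0$ and the feedback $w$ of Lemma \ref{dead}. Let $\kappa$ be a
smooth cutoff, equal to $1$ on $\{0\le\sigma\le T,\ |e|\le r\}$ and supported
in $\{-T<\sigma<2T,\ |e|<2r\}$. Set
\[
u=Kx+\kappa\,\big(\alpha(x)-Kx+\beta(x)w(\sigma,e)\big).
\]
The bracket is continuous and vanishes on $\{e=0\}$. For small $r$ we therefore
obtain a feedback $a\in C^\nu$ with $|a|\le1/3$, supported in $0<s<2\pi$. The
curve $\bar x$ is still a solution, and the feedback is smooth before
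$\sigma=0$ and after $\sigma=T$. A solution starting close enough to $b$
reaches $\sigma=0$ with small $e$. By Lemma \ref{dead}, it stays where
$\kappa=1$ and has $e(T)=0$. It then follows $\bar x$, so $y(2\pi)=b$.

\emph{Step 3: send $b$ to $q$.} For small $\zeta\perp b$, use
$a(s)=\chi(s)\ip{\zeta}{\gamma(s)}$, where
$\gamma(s)=e^{-sS}g(p(s))\in b^\perp$. Start from $y(0)=b$. The derivative of
$\zeta\mapsto y(2\pi)$ at zero is
\[
\zeta\longmapsto\int_0^{2\pi}\chi\,\ip\zeta\gamma\,\gamma\,ds .
\]
By (\ref{rank}), it is positive definite on $b^\perp$. The inverse function
theorem gives the neighborhood $U$. Only this step depends on $q$, and its
feedback is uniformly Lipschitz.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\emph{Necessity.} An uncontrollable mode evolves as $e^{\lambda t}$ under any
feedback, so $(A,B)$ is controllable. Since $x=0$ is a solution, $Bu(0)=0$.
Hence $|\dot x|\le C\mu(|x|)$ for $|x|\le1$. Passing from $|x|=1$ to $0$ takes
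time at least $C^{-1}\int_0^1ds/\mu(s)$, which proves (\ref{O}).

\emph{Sufficiency.} If $(A,B)$ is controllable, there are a matrix $F$ and a
vector $b$ in the range of $B$ such that $(A+BF,b)$ is controllable (Heymann
1968). After a linear feedback and a linear change of variables, it is enough
to treat a chain of $n$ integrators. For $n=1$, take
$u=-x-\kappa(x)\,\mathrm{sign}(x)\mu(|x|)$, with a cutoff $\kappa$ equal to $1$
near zero.

Let $n\ge2$. We use (\ref{fb}), with $\theta=\omega=0$ for $s\le s_1$. The
numbers $0<s_1<s_2<\cdots$ are chosen at the end. The $k$th stage
$[s_k,s_{k+1}]$ consists of three layers:
\[
\text{merging: }[s_k,s_k'],\qquad \text{fast: }[s_k',s_k''],\qquad
\text{rescaling: }[s_k'',s_{k+1}].
\]
Here $s_k'=s_k+P$ and $s_k''=s_{k+1}-2\pi\ge s_k'+2$.

In the rescaling layer, $\omega=0$, and $\theta$ increases by a constant
$\vartheta>0$ along a fixed smooth profile. There (\ref{polar}) gives
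$dy/ds=Sy+O(\theta')$. Since $e^{2\pi S}=I$, we can fix $\vartheta$ so small
that the values of $y$ at the two ends differ by at most $0.1$. In the other
two layers, $\theta=(k-1)\vartheta$.

In the fast layer, put
\[
\omega=-\Lambda(s)c,\qquad \Lambda(s)=\chi_k(s)e^s\nu(e^{-s}),\qquad
\chi_k(s)=\min\{1,\,s-s_k',\,s_k''-s\}.
\]
In the time $\hat t=e^\theta t$, equations (\ref{polar}) give
\begin{align}\label{fast}
\frac{ds}{d\hat t}=1+\Lambda c^2,\qquad
\frac{dc}{d\hat t}=\ip b{Sy}-\Lambda c(1-c^2).
\end{align}
With $r=e^{-s_k'}$, we have
\[
\varepsilon_k:=\int_{s_k'}^{s_k''}\frac{ds}{1+\Lambda/4}
\le4\int_0^r\frac{d\rho}{\nu(\rho)}+2\int_0^1\frac{dz}{1+z\,\nu(r)/(4r)} .
\]
The right side tends to zero as $s_k\to\infty$, however long the layer is. We
require $\varepsilon_k\le1$ and $\|S\|\varepsilon_k<1/4$.

Suppose that a solution \emph{leaves} the fast layer with $|c|\ge3/4$, and
follow it backwards. While $|c|\ge1/2$, the elapsed time $\hat t$ is at most
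$\varepsilon_k$. By (\ref{fast}), $|c|$ then drops by at most
$\|S\|\varepsilon_k$. Hence $|c|>1/2$ throughout the layer. The whole stage
therefore takes time at most
\begin{align}\label{stage}
(3P+1+6\pi)\,e^{-(k-1)\vartheta}.
\end{align}
In particular, the unique solution in the layer that leaves at $y=b$ enters at
a point $q_k$ with $\ip b{q_k}\ge1-\|S\|\varepsilon_k$. For large $s_k$ we have
$q_k\in U$. In the merging layer, we use the feedback of Lemma \ref{merge} with
$q=q_k$.

Now take any nonzero solution. There are two cases.
\begin{itemize}
\item It leaves every fast layer that it meets with $c\le-3/4$.
\item It leaves some fast layer with $c>-3/4$. It then enters the next stage
with $c\ge-0.9$, and so leaves the next fast layer at $b$. By induction, it
leaves every later fast layer at $b$.
\end{itemize}
In both cases (\ref{stage}) holds for all large $k$. These bounds are summable,
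and each earlier stage takes finite time because $\dot s\ge1/3$. So the
solution reaches the origin in finite time. It cannot leave, since $s$
increases along nonzero solutions.

It remains to choose the $s_k$ so that $u\in C^\mu$. Let $u_k$ be the feedback
with only the first $k$ stages, continued by $\omega=0$ and constant $\theta$.
Thus $u_0=Kx$, and $u_k-u_{k-1}$ is supported in the ellipsoid
$\mathcal E_k=\{s\ge s_k\}\cup\{0\}$. In the variable
$z=e^{(k-1)\vartheta G}x$, this difference is $e^{(k-1)\vartheta}$ times
\[
r_1F_k(z/r_1)-\chi_k(-\log|z|)\,\nu(|z|)\frac{\ip bz}{|z|}+r_2H(z/r_2),
\]
where $r_1=e^{-s_k}$ and $r_2=e^{-s_k''}$. We check the three terms.
\begin{itemize}
\item The function $F_k$ comes from Lemma \ref{merge} and has modulus $C\nu$.
So does the first term, because $r_1\nu(d/r_1)\le\nu(d)$.
\item The second term is bounded by $\nu(|z|)$, and its gradient is bounded by
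$C\nu(|z|)/|z|$. Use the gradient bound when $|z-z'|\le|z|/2$, and the other
bound otherwise. This gives modulus $C\nu$.
\item The function $H$ is smooth, compactly supported and independent of $k$.
So the third term is uniformly Lipschitz.
\end{itemize}
Thus $u_k-u_{k-1}$ has modulus $C_k\nu$ on $\mathcal E_k$, where $C_k$ does not
depend on the sequence $(s_i)$. Since $\nu=o(\mu)$, we can choose the $s_k$
successively so large that the earlier requirements hold and
$C_k\nu\le2^{-k}\mu$ on $[0,\mathrm{diam}\,\mathcal E_k]$. Then $u_k-u_{k-1}$
has modulus $2^{-k}\mu$ on $\R^n$. Summing, $u-Kx$ has modulus $\mu$ and is
supported in $\mathcal E_1$. This completes the proof. \qed

\section{Fixed-time stabilization}

In this section we prove Theorem \ref{T2}. Statement 1 clearly implies
statement 2.

The factor $\log^*$ comes from a conflict between two solutions. A fast
solution needs strong damping, but strong damping makes a solution that starts
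at rest creep. Narrow dips in the damping function let the second solution keep
its speed, at a small cost to the first. Dips spaced $k$ octaves apart carry it
quickly to dips spaced $2^k$ octaves apart. Each such family of dips adds one
copy of Osgood's integral to the travel time.

\subsection{Sufficiency}

Assume (\ref{L}), and take $\nu$ from Lemma \ref{slack}, also satisfying
(\ref{L}). Put $v_j=2^{-j}$ and $L_j=\nu(v_j)/v_j$. The sequence $L_j$ is
nondecreasing, $j/L_j\to0$, and $\sum_j\log^*(2j)/L_j<\infty$. Let $k(j)$ be
the largest $k_q$ that divides $j$. Then
\begin{align}\label{sum}
\sum_j\frac{k(j)}{L_j}\le\sum_q\sum_{k_q\mid j}\frac{k_q}{L_j}
\le2\sum_q\sum_{i>k_q/2}\frac1{L_i}\le2\sum_i\frac{\log^*(2i)}{L_i}<\infty .
\end{align}
Define the height and the position of the $j$th dip by
\[
h_j=2^{-3k(j)}v_j,\qquad I_j=[(1-\kappa_j)v_j,\,v_j],\qquad
\kappa_j=6k(j)/L_j .
\]
Fix $j_*\ge1$ with $\kappa_j<1/2$ for $j\ge j_*$. For $v,s\ge0$, put
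\begin{gather*}
f(v)=\min\Big\{v,\ \inf_{j\ge j_*}\big(h_j+\mathrm{dist}(v,I_j)\big)\Big\},\\
\psi(v)=\max\{v,v^2\}+\nu(f(v)),\qquad \phi(s)=\mu(s)+s^4 .
\end{gather*}
Extend $\psi$ and $\phi$ as odd functions.

We claim that $\Theta(r)=\int_0^rdv/\psi(v)$ is bounded. The sets $\{v\ge1\}$
and $\{f(v)\ge v/4\}$ contribute a finite amount. Elsewhere,
$f(v)=h_j+\mathrm{dist}(v,I_j)<v_j$ for some $j$. The points belonging to this
$j$ contribute at most
\[
2\kappa_j+2\int_{h_j}^{v_j}\frac{ds}{L_js}\le\frac{18k(j)}{L_j}.
\]
The claim follows from (\ref{sum}).

The feedback is
\begin{align}\label{fb2}
u=\phi(\Delta)-\psi(v),\qquad \Delta=-x-\int_0^v\frac{w}{\psi(w)}\,dw .
\end{align}
The functions $f$ and $\Delta$ are Lipschitz, so $u\in C^\mu$. Along any
solution,
\begin{align}\label{delta}
\dot\Delta=-\frac v{\psi(v)}\,\phi(\Delta)\qquad\text{when }v\ne0,
\end{align}
and $\dot\Delta=0$ almost everywhere on $\{v=0\}$. Hence $|\Delta|$ is
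nonincreasing. Since $|\psi(v)|\ge|v|$, both $|v|$ and $|\Delta|$ remain
bounded by
\[
R=\max\{|v(0)|,\ |\Delta(0)|,\ \phi(|\Delta(0)|)\}.
\]
This proves Lyapunov stability.

By symmetry, assume that $\Delta\ge0$. Within time $\Theta(R)$ we have $v\ge0$,
and this persists. Moreover, $v$ is first nondecreasing and then nonincreasing,
where either part may be absent. Otherwise some regular value of $v$ would be
crossed first downwards and later upwards. This is impossible, because
$\phi(\Delta)$ is nonincreasing.

Call a time \emph{slow} if $\psi(v)/2<\phi(\Delta)<2\psi(v)$. At all other
times $|\dot v|\ge\psi(v)/2$. So the settling time is at most $5\Theta(R)$ plus
the measure of the slow times. At slow times, (\ref{delta}) gives
\begin{align}\label{slow}
\dot\Delta\le-v/2 .
\end{align}

\emph{Small initial states.} Fix $M\ge1$. Suppose that $R\le v_{j_*}$ and
$\mu\ge4M\nu$ on $[0,R]$. Since $\nu(M\Delta)\le M\nu(\Delta)$,
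\begin{align}\label{inv}
\phi(\Delta)\le4\nu(h)\quad\Longrightarrow\quad\Delta\le h/M .
\end{align}
As $\psi\le2\nu$ on $[0,1]$, we have $\Delta\le v/M$ at every slow time. By
(\ref{slow}), the slow times in the rising part have measure at most $2/M$.

In the falling part, we claim that
\begin{align}\label{dip}
\Delta\le h_j/M\qquad\text{once $v$ has crossed $I_j$.}
\end{align}
During the crossing, $\phi(\Delta)\le\psi(v)\le v_j+\nu(h_j)$. If
$\nu(h_j)\ge v_j$, the claim follows from (\ref{inv}). Otherwise
$\psi(v)\le2v_j$. Then the crossing takes time at least $\kappa_j/2$, and
(\ref{inv}) gives $\Delta\le v_j/M$. Also
$\dot\Delta\le-\phi(\Delta)/4\le-L_j\Delta$. So $\Delta$ is multiplied by at
most $e^{-3k(j)}$, which proves (\ref{dip}).

Take any slow time $t_0$ in the falling part. Choose $j_0$ with
$v(t_0)/2<v_{j_0}\le v(t_0)$, and put $j_{i+1}=j_i+k(j_i)$. Let $\tau_i$ be the
first time after $t_0$ at which $v$ reaches the left end of $I_{j_i}$, or
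$\infty$ if there is none. On $[t_0,\tau_0)$ we have $v\ge v(t_0)/4$, so the
slow times there have measure at most $8/M$. On $[\tau_i,\tau_{i+1})$ we have
$v\ge v_{j_{i+1}}/2$. By (\ref{slow}) and (\ref{dip}), the slow times there
have measure at most
\[
\frac{4h_{j_i}}{Mv_{j_{i+1}}}=\frac4M\,2^{-2k(j_i)} .
\]
The sequence $k(j_i)$ is nondecreasing. It takes the value $k_q$ at most
$k_{q+1}/k_q\le2^{k_q}$ times before $j_i$ reaches a multiple of $k_{q+1}$.
The sum over $i$ is thus at most $(4/M)\sum_q2^{-k_q}\le4/M$.

The settling time is therefore at most $5\Theta(R)+14/M$. Since $\nu=o(\mu)$,
we may let $M\to\infty$ as $R\to0$. So the settling time tends to zero with the
initial state.

\emph{Arbitrary initial states.} Choose $\delta>0$ so that the last estimate,
with $M=1$, applies whenever $\Delta\le\delta$ and $|v|\le2\phi(\delta)$. It
then applies from any slow time with $\Delta\le\delta$ onwards. At a slow time
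with $\Delta\ge\delta$, we have $\psi(v)>\Delta^4/2$. Hence
$v\ge c\Delta^2$, with $c>0$ depending only on $\delta$. By (\ref{slow}), these
times have measure at most $2/(c\delta)$. As $\Theta$ is bounded, the origin is
fixed-time stable. Thus statement 3 implies statement 1.

\subsection{Necessity}

Assume statement 2, and let $T\ge1$ bound the settling times near the origin.
Multiplying $\mu$ by a constant, we may assume that near the origin
\[
|u(x,v)-u(x',v')|\le\mu(|x-x'|+|v-v'|).
\]
We first note that
\begin{align}\label{sign}
x\,u(x,0)<0\qquad\text{for }x\ne0 .
\end{align}
Indeed, $u(x,0)\ne0$, since there is no other equilibrium. If $u(x,0)>0$ for
$x>0$, then $\{x\ge1,\ v\ge0\}$ is forward invariant, which is impossible. The
case $x<0$ is the same.

Fix a nonzero solution with settling time $t_\infty$. For large $i$, let $t_i$
be the last time at which $|v|=2^{-i}$. Then $t_i$ increases to $t_\infty$. For
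a large integer $p$, put
\[
N=2^p,\qquad W=\lfloor p/8\rfloor,\qquad L=2^N\mu(2^{-N}).
\]
By the necessity part of Theorem \ref{T1} and Lemma \ref{slack},
$L\ge N\ge2^{8W}$. We will prove that, for large $p$,
\begin{align}\label{window}
t_{i+3W}-t_i\ge\frac{W\log^*W}{192\,L}\qquad\text{for }N/2\le i\le N-3W .
\end{align}
The difference $\log^*4^N-\log^*W$ is bounded. So adding (\ref{window}) over
disjoint ranges of indices gives
\[
t_N-t_{N/2}\ge c\,\frac{N\log^*4^N}{L}
\ge c\int_{4^{-N}}^{2^{-N}}\frac{\log^*(1/s)}{\mu(s)}\,ds
\]
with $c>0$ independent of $p$. Summing over $p$ then proves (\ref{L}).

\emph{Step 1: reduction to a function of one variable.} Multiply $x$, $v$ and
$u$ by $2^i$, which does not change time. By symmetry, assume that $v(t_i)=1$.
Put $\epsilon=2^{-3W}$. For $|x|,|v|,|x'|,|v'|\le1$,
\[
|u(x,v)-u(x',v')|\le L(|x-x'|+|v-v'|+\epsilon).
\]
For $0\le v\le1$, define
\[
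F_0(v)=\max_{0\le w\le1}\big(-u(0,w)/L-|v-w|\big),\qquad
F=\max\{F_0,0\}+3\epsilon .
\]
Then $F$ is $1$-Lipschitz, and $0\le F_0(v)+u(0,v)/L\le\epsilon$. It follows
that
\begin{align}
u(x,v)&\ge-LF(v)&&\text{if }|x|\le2\epsilon,\label{lo}\\
u(x,v)&\le-L\xi&&\text{if }5\epsilon\le\xi\le1,\ |x|\le\xi,\ F(v)\ge3\xi .
\label{hi}
\end{align}

If $t_{i+3W}-t_i>\epsilon$, then (\ref{window}) holds because $L\ge2^{8W}$.
Otherwise, as $t_\infty-t_i\le1$, we have
$|x(t)|\le\int_t^{t_\infty}|v|\le2\epsilon$ for $t\ge t_i$. By (\ref{lo}),
\[
t_{i+3W}-t_i\ge\frac IL,\qquad\text{where }I=\int_{2^{-W}}^1\frac{dv}{F(v)} .
\]
It remains to show that $I\ge W\log^*W/192$. We may assume that
$H:=I/W\le\log^*W$.

\emph{Step 2: the cost of the dips.} Let $V_j=[2^{-j-1},2^{-j}]$. Call a pair
of integers $0\le j<l\le W$ \emph{active} if $\min_{V_j}F\le3\cdot2^{-l}$. For
such a pair, the Lipschitz property gives
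\[
\int_{V_j}\frac{dv}F\ge\int_0^{2^{-j-2}}\frac{dw}{3\cdot2^{-l}+w}
=\log\Big(1+\frac{2^{l-j}}{12}\Big)\ge\frac{l-j}8 .
\]
Taking the largest active $l$ for each $j$, we see that there are at most $8I$
active pairs.

\emph{Step 3: solutions starting at rest force dips.} Let $D\ge1$ be an integer
with $2^D\ge24H$. Put $E=\lceil2^{D+2}T\rceil$, and suppose that $D+E\le W/2$.
We show that at least $W/8$ active pairs satisfy
\begin{align}\label{gap}
D\le l-j<D+E .
\end{align}

At least $W/4$ indices $j_0<W/2$ satisfy $\int_{V_{j_0}}dv/F\le4H$. Fix one of
them. There is $v_0\in V_{j_0}$ with
$F(v_0)\ge2^{-j_0}/(8H)\ge3\cdot2^{-j_0-D}$. Start a solution at
$(-2^{-j_0-D},0)$. It reaches $x=0$ within time $T$. Until then
$0\le v\le v_0$, by (\ref{sign}) and (\ref{hi}).

Consider $l$ with $j_0+D\le l<j_0+D+E$, and put $\xi=2^{-l}$. Suppose that no
pair $(j,l)$ with $j_0\le j\le l-D$ is active. Then $F\ge3\xi$ on
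$[2^{D-1}\xi,\,2^{-j_0}]$. Once $x$ reaches $-\xi$, inequality (\ref{hi}) forces
$v\le2^{D-1}\xi$ within time $1/(L\xi)$. The distance covered meanwhile is at
most $1/(L\xi)\le\xi/4$, and the bound on $v$ persists until $x=0$. So the
passage from $-3\xi/4$ to $-\xi/2$ takes time at least $2^{-D-1}$.

These passages are disjoint for different $l$. Hence the supposition holds for
at most $2^{D+1}T\le E/2$ values of $l$. Each remaining value belongs to an
active pair satisfying (\ref{gap}). A given $l$ is counted for at most $E$
indices $j_0$. We thus obtain at least $(W/4)(E/2)/E=W/8$ such pairs.

\emph{Step 4: iteration.} Put $D_0=\log^*W+5$ and
$D_{q+1}=D_q+\lceil2^{D_q+2}T\rceil$. Then $2^{D_q}\ge24H$. For large $W$ we
have $D_{q+1}\le2^{2^{D_q}}$, so $\log^*D_{q+1}\le\log^*D_q+2$. Since
$\log^*D_0=o(\log^*W)$, at least $(\log^*W)/3$ values of $q$ satisfy
$D_{q+1}\le W/2$. The ranges (\ref{gap}) with $D=D_q$ are disjoint. Steps 2 and
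3 give
\[
8I\ge\frac W8\cdot\frac{\log^*W}3 .
\]
This proves (\ref{window}) and completes the proof of Theorem \ref{T2}. \qed

\begin{remark}
The factor $\log^*$ is the price of having no clock. If only (\ref{O}) holds,
the feedback of Lemma \ref{dead}, repeated periodically, brings every small
state of a chain of integrators to zero within two periods. So time-triggered
and static feedbacks obey different integral tests.
\end{remark}

\section{Applications: Synchronization and consensus}

Consider $N\ge2$ nodes on a directed graph that has a spanning tree. Let node
$1$ be the root of the tree, and let $\pi(i)$ be the parent of node $i$. We
study the network
\begin{align}\label{net}
\dot x_1=Ax_1,\qquad \dot x_i=Ax_i+B\,\Phi(x_i-x_{\pi(i)}),\quad i=2,\dots,N,
\end{align}
where $\Phi(0)=0$. It synchronizes in finite time if every solution has
$x_1=\dots=x_N$ from some time on. It synchronizes in fixed time if these times
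have a common bound. With $e_1=0$ and $e_i=x_i-x_{\pi(i)}$, we have
\begin{align}\label{err}
\dot e_i=Ae_i+B\,\Phi(e_i)-B\,\Phi(e_{\pi(i)}),\qquad i\ge2 .
\end{align}

\subsection{Finite-time synchronization}

\begin{theorem}\label{T3}
Let $\mu$ be a modulus. Some coupling $\Phi\in C^\mu$ synchronizes (\ref{net})
in finite time if and only if $(A,B)$ is controllable and (\ref{O}) holds.
\end{theorem}

\begin{proof}
For a child of the root, (\ref{err}) is system (\ref{lin}) with feedback
$\Phi$. The necessity proof of Theorem \ref{T1} applies, since it does not use
Lyapunov stability. Conversely, take $\Phi$ from Theorem \ref{T1}. It has
linear growth, so all solutions exist for all $t\ge0$. Once $e_{\pi(i)}$ has
vanished, $e_i$ vanishes after a further finite time. Induction along the tree
completes the proof.
\end{proof}

\subsection{Fixed-time synchronization}

\begin{theorem}\label{T4}
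Let $\mu$ be a modulus, and let $(A,B)$ be controllable with two states and one
input. Some coupling $\Phi\in C^\mu$ synchronizes (\ref{net}) in fixed time if
and only if (\ref{L}) holds.
\end{theorem}

\begin{proof}
A linear feedback and a linear change of variables turn $(A,B)$ into the double
integrator. For necessity, consider a child of the root. The necessity proof of
Theorem \ref{T2} does not use Lyapunov stability either.

Conversely, use (\ref{fb2}). Equation (\ref{err}) then has an additional input
$d(t)=-\Phi(e_{\pi(i)}(t))$, and
\[
\frac d{dt}|\Delta|\le|d(t)|,\qquad \frac d{dt}|v|\le\phi(|\Delta|)+|d(t)| .
\]
By induction along the tree, no solution escapes in finite time. If $T$ bounds
the settling times of (\ref{fb2}) and node $i$ has depth $k$, then $e_i(t)=0$
for $t\ge kT$.
\end{proof}

\subsection{Finite-time and fixed-time consensus}

For nodes that are chains of integrators, synchronization is consensus. Under
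protocol (\ref{net}), condition (\ref{O}) is therefore exact for finite-time
consensus of every order. Condition (\ref{L}) is exact for second-order
fixed-time consensus.

Theorem \ref{T1} also covers pinning by a single controller, which Chen, Liu
and Lu (2007) studied for asymptotic convergence. Let $\mathcal L$ be a graph
Laplacian, and let $b$ be the coordinate vector of the pinned node. Some
full-state feedback in $C^\mu$ brings all nodes of $\dot x=-\mathcal Lx+bu$ to
zero in finite time if and only if $(\mathcal L,b)$ is controllable and
(\ref{O}) holds.

\section{Conclusion}

We have determined the concave moduli of continuity that permit finite-time
stabilization of a controllable linear system by static state feedback. The
condition is the scalar integral test, whatever the dimension. For the double
integrator, fixed-time stabilization needs exactly one more factor, the
iterated logarithm. These results concern exact models, and we make no claim
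about robustness. We have not determined the fixed-time test for chains of
three or more integrators.

\bigskip
\noindent{\bf\Large References}
\begin{description}
\item Abdel Aal, O. F., Chen, J., Viola, J., and Chen, Y. Q. (2026).
Fundamental limits of prescribed-time regulation: Gain budgets, accuracy
frontiers, and arrival costs. arXiv:2610.17484.

\item Bhat, S. P., and Bernstein, D. S. (1998). Continuous finite-time
stabilization of the translational and rotational double integrators.
\emph{IEEE Trans. Autom. Control}, 43(5), 678--682.

\item Bhat, S. P., and Bernstein, D. S. (2000). Finite-time stability of
continuous autonomous systems. \emph{SIAM J. Control Optim.}, 38(3), 751--766.

\item Bhat, S. P., and Bernstein, D. S. (2005). Geometric homogeneity with
applications to finite-time stability. \emph{Math. Control Signals Systems},
17, 101--127.

\item Chen, T. P., Liu, X. W., and Lu, W. L. (2007). Pinning complex networks
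by a single controller. \emph{IEEE Trans. Circuits Syst. I}, 54(6), 1317--1326.

\item Haimo, V. T. (1986). Finite time controllers. \emph{SIAM J. Control
Optim.}, 24(4), 760--770.

\item Heymann, M. (1968). Comments on ``On pole assignment in multi-input
controllable linear systems''. \emph{IEEE Trans. Autom. Control}, 13(6),
748--749.

\item Jurdjevic, V., and Quinn, J. P. (1978). Controllability and stability.
\emph{J. Differential Equations}, 28, 381--389.

\item Korobov, V. I. (1979). A general approach to the solution of the bounded
control synthesis problem in a controllability problem. \emph{Mat. Sb.},
109(151), 582--606.

\item Lu, W. L., Liu, X. W., and Chen, T. P. (2016). A note on finite-time and
fixed-time stability. \emph{Neural Networks}, 81, 11--15. arXiv:1507.07160.

\item Moulay, E., and Perruquetti, W. (2006). Finite time stability and
stabilization of a class of continuous systems. \emph{J. Math. Anal. Appl.},
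323, 1430--1443.

\item Osgood, W. F. (1898). Beweis der Existenz einer L\"osung der
Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen
Bedingung. \emph{Monatsh. Math. Phys.}, 9, 331--345.

\item Polyakov, A. (2012). Nonlinear feedback design for fixed-time
stabilization of linear control systems. \emph{IEEE Trans. Autom. Control},
57(8), 2106--2110.

\item Polyakov, A., Efimov, D., and Perruquetti, W. (2015). Finite-time and
fixed-time stabilization: Implicit Lyapunov function approach.
\emph{Automatica}, 51, 332--340.

\item Polyakov, A., Efimov, D., and Ping, X. (2022). Consistent discretization
of finite/fixed-time controllers. arXiv:2207.03235.

\item Shi, X. (2026). Finite-time stabilization of inertial optimization
dynamics via nonlinear feedback. arXiv:2612.00819.

\item Song, Y., Wang, Y., Holloway, J., and Krstic, M. (2017). Time-varying
feedback for regulation of normal-form nonlinear systems in prescribed finite
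time. \emph{Automatica}, 83, 243--251.

\item Weng, W., Chitour, Y., and Mason, P. (2026). Finite-time stabilization of
linear systems via optimal control. arXiv:2607.22191.
\end{description}

\end{document}
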